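\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newenvironment{prf}{\par\noindent\textbf{\textit{Proof:}} }
 {\hfill$\blacksquare$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{A Network Service Envelope for Dependent Nodes, with Sharp End-to-End
Scaling for Exponential and Power-Law Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic network calculus combines the service guarantees of $H$ nodes in
series into one network service envelope. For dependent nodes, the standard
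constructions give up some service rate at every hop. We show that a single
slowdown by a factor $1-\eta$ suffices for the whole path, provided that the
violation times are jointly stationary. The violation probability is then at
most $1/\eta$ times the sum of the per-node probabilities. In continuous time,
for latency-rate nodes with a common rate and convex error functions tending to
zero, our formula is exactly the worst case, for every $H$. For
$(\sigma(\theta),\rho(\theta))$-constrained traffic at stable work-conserving
links of capacity $C$, with cross traffic rate $\rho_c$, the worst-case delay
quantile is asymptotic to $H\log H/(\theta(C-\rho_c))$. We also find the exact
constant for finite-state Markov traffic of a given law. For latency tails of
order $z^{-\beta}$ and arrivals with burst tails of the same order, the
worst-case delay is $\Theta(H^{1+1/\beta})$, which improves the known upper
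bound by a polynomial factor. These scaling laws do not need joint stationarity.
\end{abstract}

\begin{keyword}
Stochastic Network Calculus \sep Network Service Envelope \sep
Maximal Inequality
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Applications need delay and backlog guarantees for a whole path, whereas service
is usually specified one node at a time. Deterministic network calculus
\cite{chang,boudec} connects the two by a min-plus convolution of service
envelopes. The probabilistic version is harder, because the guarantee of an
upstream node is needed at a random time determined by the downstream nodes. One
can avoid this difficulty with an a priori time scale \cite{li} or a stronger
notion of service \cite{jiang}. Under independence, bounds linear in the number
of nodes $H$ are available \cite{fidler}, and have since been refined
\cite{bns}. For arbitrary dependence, Ciucu, Burchard and Liebeherr \cite{cbl}
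subtract a small rate at each hop and obtain ${\cal O}(H\log H)$ bounds for
exponentially bounded traffic. The same authors showed that this order can occur
\cite{blc}. Ghiassi-Farrokhfal, Liebeherr and Burchard \cite{glb} sharpened the
construction, and theirs is the strongest general result known to us. For Pareto
traffic with tail index $\alpha$, the upper bound in \cite{lbc} is
${\cal O}(H^{\frac{\alpha+1}{\alpha-1}}(\log H)^{\frac1{\alpha-1}})$, against a
lower bound of order $H^{\frac{\alpha}{\alpha-1}}$. For stationary service,
Angrishi and Killat \cite{ak} state a network service envelope whose rate loss
does not grow with $H$. Their theorem does not hold as stated
(Example~\ref{ex}).

In this paper we prove that a loss independent of $H$ is nevertheless possible,
and we determine its price. We measure time with a clock that stops whenever a
node violates its guarantee. On this clock the deterministic convolution is
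valid, and the maximal ergodic inequality controls how far the clock falls
behind. For jointly stationary violation times this gives a network service
envelope with no integrability condition (Theorem~\ref{th:net}). It is exactly
optimal for continuous-time latency-rate nodes with a common rate and convex,
vanishing error functions (Theorem~\ref{th:exact}). A variant needs no
stationarity (Theorem~\ref{th:nonstat}). For a homogeneous path with
$(\sigma(\theta),\rho(\theta))$-constrained traffic we deduce the exact
coefficient of $H\log H$, in the worst case over dependence and work-conserving
scheduling (Theorems~\ref{th:exp} and~\ref{th:law}). It is one third of the
coefficient in the closed-form bounds of \cite{glb}, and for each $\theta$ it is
smaller than the one stated in \cite{ak}. We also close the gap left in
\cite{lbc} (Theorem~\ref{th:heavy}).

Section~\ref{sec:snc} develops the envelope and proves its optimality.
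Section~\ref{sec:scale} contains the scaling laws, Section~\ref{sec:num}
evaluates them for on-off traffic, and Section~\ref{sec:concl} concludes. Times
and latencies belong to $\T=\Z$ or $\T=\R$, and $|U|$ is the counting or
Lebesgue measure of $U\subset\T$. Random processes and random sets are jointly
measurable. They are \emph{jointly stationary} if their joint law is invariant
under time shifts. No theorem assumes independence between nodes or flows.

\section{Statistical Network Calculus}
\label{sec:snc}

In this section we fix the service model, recall the earlier concatenation
results, and then prove ours.

A flow crosses nodes $1,\dots,H$. Node $h$ has cumulative arrivals $A_h$ and
departures $D_h\le A_h$, which are non-decreasing and vanish for $t\le0$. We
have $A_{h+1}=D_h$, and we write $A=A_1=D_0$, $D=D_H$ and $A(s,t)=A(t)-A(s)$.
The backlog and the delay are
\[
B(t)=A(t)-D(t),\qquad W(t)=\inf\{d\ge0: A(t-d)\le D(t)\}.
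\]
An \emph{envelope} is a non-decreasing real function $\cS$ on the non-negative
times, with $\cS(0)\le0$, that is continuous if $\T=\R$. If $\T=\Z$, we put
$\cS(u)=\cS(\lceil u\rceil)$ for real $u\ge0$. We write $\lambda_R(n)=Rn$ and
\begin{align*}
A\otimes\cS(t)&=\inf_{s\le t}\{A(s)+\cS(t-s)\},\\
\cS\otimes\cS'(n)&=\inf_{0\le k\le n}\{\cS(k)+\cS'(n-k)\}.
\end{align*}
The convolution $\cS_{net}=\cS_1\otimes\cdots\otimes\cS_H$ of envelopes is an
envelope. So is the slowed envelope $\cS^{\eta}(n)=\cS((1-\eta)n)$, for
$0<\eta<1$.

\begin{definition}
Let $\cS$ be an envelope and $x,p\ge0$. A node offers the \emph{guarantee}
$(\cS,x,p)$, with random \emph{violation set} $V\subset\T$, if
$P\{t\in V\}\le p$ for every $t$, and its arrivals and departures satisfy
\begin{equation}
D(t)\ge A\otimes\cS(t-x)\qquad\text{for all } t\notin V.
\label{eq:guar}
\end{equation}
\end{definition}
This is the usual statistical service envelope \cite{cruz,cbl}, with the latency
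$x$ and the exceptional times made explicit. The set $V$ may be larger than the
set where the inequality fails. It can therefore be stationary although the node
starts empty. The inequality always holds for $t\le0$.

Suppose that node $h$ has envelopes indexed by $\sigma_h$, with an integrable
error function $\eps_h(\sigma_h)$. Theorem~1 of \cite{glb} delays their
convolution by $\sum_{h<H}\tau_h$, lowers its rate by $\sum_{h<H}\delta_h$, and
gives the violation probability
\begin{equation}
\eps_H(\sigma_H)+\sum_{h<H}\frac1{\delta_h\tau_h}
\int_{\sigma_h}^\infty\eps_h(u)\,du .
\label{eq:glb}
\end{equation}
For a fixed total rate loss, $\sum_{h<H}1/\delta_h$ is at least of order $H^2$.

The model of \cite{ak} has $\T=\Z$ and stationary service processes $S_h$ with
\begin{equation}
\begin{gathered}
D_h(t)\ge\min_{0\le s\le t}\{A_h(s)+S_h(s,t)\},\\
P\{S_h(s,t)<\cS_h(t-s)-\sigma\}\le\eps_h(\sigma)\qquad(\sigma\ge0).
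\end{gathered}
\label{eq:akmodel}
\end{equation}
Let $S_{net}(s,t)$ be the minimum of $\sum_hS_h(s_{h-1},s_h)$ over
$s=s_0\le\dots\le s_H=t$. Theorem~2.1 of \cite{ak} states that the event
\begin{equation}
\max_{0\le s\le t}\{\cS_{net}(t-s)-S_{net}(s,t)-\delta(t-s)\}>\sigma
\label{eq:akevent}
\end{equation}
has probability at most
\[
\hat\eps(\sigma)=\inf_{\sigma_1+\dots+\sigma_H=\sigma}\
\sum_{h=1}^H\sum_{u=0}^\infty\eps_h(\sigma_h+\delta u).
\]
Here and below, such infima are over non-negative summands. The proof in
\cite{ak} applies an estimate for intervals with a fixed right end to intervals
with two free ends. The following example shows that the conclusion can fail.

\begin{example}\label{ex}\upshape
Take $H=2$, $\cS_1=\cS_2=\lambda_4$, $\delta=1$ and $S_2(s,t)=4(t-s)$. Let
$\phi$ be uniform modulo $6$. Put $S_1(s,t)=4(t-s)-4$ if
\[
(t-s,\ (t-\phi)\bmod 6)\in\{(1,0),(2,3),(3,5)\},
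\]
and $S_1(s,t)=4(t-s)$ otherwise. We may take $\eps_2=0$ and
$\eps_1(\sigma)=\frac16\mathbf 1\{\sigma<4\}$, so that $\hat\eps(0)=2/3$.
A deficient interval $(s,v]$ causes (\ref{eq:akevent}) with $\sigma=0$ whenever
$v\le t\le s+3$. The three kinds of intervals cover the residues $\{0,1,2\}$,
$\{3,4\}$ and $\{5\}$ of $t-\phi$. The event thus has probability $1$ for
$t\ge3$. Adding $e^{-\sigma}/20$ makes both error functions strictly decreasing
and keeps $\hat\eps(0)<1$.
\end{example}

Our construction rests on two lemmas. The first says that a guarantee holds at
all times if violation times are not counted. For $U\subset\T$, let
$g_U(s,t)=|(s,t]\setminus U|$.

\begin{lemma}\label{le:clock}
Let $F$ and $G$ be non-decreasing and zero on $(-\infty,a]$, and let $\cS$ be an
envelope. If $G(t)\ge F\otimes\cS(t)$ for all $t\notin U$, then
\[
G(t)\ge\inf_{s\le t}\{F(s)+\cS(g_U(s,t))\}\qquad\text{for all }t.
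\]
\end{lemma}
\begin{prf}
For $t\le a$ take $s=t$. For $t>a$, the inequality $G\ge F\otimes\cS$ holds on
$\{a\}\cup((a,t]\setminus U)$. Choose $t'$ in this set within $\xi$ of its
supremum, where $\xi=0$ if $\T=\Z$ and $\xi>0$ otherwise. Then
\[
G(t)\ge G(t')\ge\inf_{a\le s\le t'}\{F(s)+\cS(t'-s)\},
\]
and $g_U(s,t)\le t'-s+\xi$. This settles discrete time. In continuous time, let
$\xi\to0$ and use the uniform continuity of $\cS$ on $[0,t-a]$.
\end{prf}

The second lemma is classical. Part (i) is the one-sided Hardy--Littlewood
inequality \cite{riesz}, and part (ii) is the maximal ergodic inequality
\cite{wiener}. We include a short queueing proof.

\begin{lemma}\label{le:max}
For $0<\eta<1$, let
$U^*=\{t:|U\cap(s,t]|>\eta(t-s)\text{ for some }s<t\}$.
\begin{enumerate}
\item[(i)] If $U$ is bounded below, then
$\eta\,|U^*\cap(-\infty,T]|\le|U\cap(-\infty,T]|$ for all $T$.
\item[(ii)] If $U$ is a stationary random set, then
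$\eta\,P\{t\in U^*\}\le P\{t\in U\}$.
\end{enumerate}
\end{lemma}
\begin{prf}
The function $Q(t)=\sup_{s\le t}\{|U\cap(s,t]|-\eta(t-s)\}$ is the content of an
initially empty queue with input rate $\mathbf 1_U$ and service rate $\eta$, and
$U^*=\{Q>0\}$. The increment $Q(t)-Q(t-1)$ in discrete time, or the derivative
at almost every $t$ in continuous time, is at most
$\mathbf 1_U(t)-\eta\mathbf 1\{Q(t)>0\}$. Summing or integrating, and using
$Q(T)\ge0$, gives (i).

For (ii), apply (i) to $U_+=U\cap(0,\infty)$, take expectations and divide by
$T$. By stationarity, $P\{t\in (U_+)^*\}$ is the probability that
$|U\cap(-n,0]|>\eta n$ for some $0<n\le t$. This increases to $P\{0\in U^*\}$,
so the claim follows as $T\to\infty$.
\end{prf}

We can now state the main result.

\begin{theorem}\label{th:net}
Let node $h$ offer the guarantee $(\cS_h,x_h,p_h)$ with violation set $V_h$, for
$h=1,\dots,H$. Let $0<\eta<1$ and
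\begin{equation}
x=\sum_{h=1}^Hx_h,\qquad p=p_H+\frac1\eta\sum_{h=1}^{H-1}p_h.
\label{eq:main}
\end{equation}
If $V_1,\dots,V_H$ are jointly stationary, then the network offers the guarantee
$(\cS_{net}^\eta,x,p)$, with a stationary violation set. Without stationarity,
the average of $P\{D(t)<A\otimes\cS^\eta_{net}(t-x)\}$ over $t\in(0,T]$ is at
most $p$, for every $T>0$.
\end{theorem}
\begin{prf}
We first remove the latencies. Put $o_h=x_1+\dots+x_h$ and
$\tilde D_h(t)=D_h(t+o_h)$, with $\tilde D_0=A$. Then
$\tilde D_h(t)\ge\tilde D_{h-1}\otimes\cS_h(t)$ for $t\notin V_h-o_h$. Define
\[
U=\bigcup_{h<H}(V_h-o_h),\qquad V=V_H\cup(U^*+x).
\]
For $t\notin V$ and $u=t-x$ we have
\begin{align*}
D(t)=\tilde D_H(u)
&\ge\inf_{s\le u}\{\tilde D_{H-1}(s)+\cS_H(g_U(s,u))\}\\
&\ge\inf_{s_0\le\dots\le s_H=u}
 \Big\{A(s_0)+\sum_{h=1}^H\cS_h(g_U(s_{h-1},s_h))\Big\}\\
&\ge\inf_{s\le u}\{A(s)+\cS_{net}(g_U(s,u))\}\\
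&\ge A\otimes\cS^\eta_{net}(u).
\end{align*}
The first inequality uses $t\notin V_H$ and $g_U(s,u)\le u-s$. The second is
Lemma~\ref{le:clock} at nodes $H-1,\dots,1$. The third uses the additivity of
$g_U$ over adjacent intervals. The last holds because $u\notin U^*$, so that
$g_U(s,u)\ge(1-\eta)(u-s)$ for every $s\le u$.

In the stationary case $U$ and $V$ are stationary, and Lemma~\ref{le:max}(ii)
gives $P\{t\in V\}\le p$. In general, replace each $V_h$ by
$V_h\cap(0,\infty)$. Since $o_h\le x$, Lemma~\ref{le:max}(i) gives
\[
|V\cap(0,T]|\le|V_H\cap(0,T]|+\frac1\eta\sum_{h<H}|V_h\cap(0,T]|,
\]
and we take expectations.
\end{prf}

For a fixed loss of rate, the weights in (\ref{eq:main}) add up to order $H$,
compared with order $H^2$ in (\ref{eq:glb}), and no integral of the error
functions appears. The theorem also repairs the statement of \cite{ak}, at a
cost that does not depend on $H$.

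\begin{corollary}
Let $\T=\Z$, and let (\ref{eq:akmodel}) hold with jointly stationary processes
$S_h$. Suppose that each $\cS_h-\lambda_\delta$ is an envelope. Then for all
$t$, $\sigma\ge0$ and $0<\eta<1$,
\[
P\{D(t)<A\otimes(\cS_{net}-\lambda_\delta)^\eta(t)-\sigma\}
\le\hat\eps(\sigma)/\eta .
\]
\end{corollary}
\begin{prf}
Let $V_h$ be the set of $t$ such that $S_h(t-u,t)<\cS_h(u)-\delta u-\sigma_h$
for some $u\ge0$. By the union bound, node $h$ offers the envelope
$\cS_h-\lambda_\delta-\sigma_h$ with $x_h=0$ and
$p_h=\sum_u\eps_h(\sigma_h+\delta u)$. These envelopes convolve to
$\cS_{net}-\lambda_\delta-\sigma$. Apply Theorem~\ref{th:net} and optimize over
the $\sigma_h$.
\end{prf}

We next show that (\ref{eq:main}) cannot be improved. Let $\T=\R$, fix rates
$0<r<R$, and let $\eps_h:[0,\infty)\to[0,\infty)$. Call a network
\emph{admissible} if node $h$ offers $(\lambda_R,z,\eps_h(z))$ for every $h$ and
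$z\ge0$, with jointly stationary violation sets. Put $\kappa=R/(R-r)$, let
$\kappa_h=\kappa$ for $h<H$ and $\kappa_H=1$, and define
\begin{equation}
\eps_{net}(x)=\inf_{x_1+\dots+x_H=x}\ \sum_{h=1}^H\kappa_h\eps_h(x_h).
\label{eq:enet}
\end{equation}

\begin{theorem}\label{th:exact}
Every admissible network satisfies
$P\{D(t)<A\otimes\lambda_r(t-x)\}\le\eps_{net}(x)$ for all $t$ and $x\ge0$.
If each $\eps_h$ is convex and tends to zero, then for the input $A(t)=r[t]_+$
and every $x>0$,
\[
\sup_{\text{admissible networks}}\ \liminf_{t\to\infty}P\{W(t)>x\}
=\min\{1,\eps_{net}(x)\}.
\]
\end{theorem}
The worst case lets the same data meet an interruption at each node in turn, as
in the lower bounds of \cite{blc,glb}. The lengths of the interruptions come
from a common supporting slope, a device familiar from the convex bounds of
Meilijson and N\'adas \cite{mn}.
\medskip
\begin{prf}
The first claim is Theorem~\ref{th:net} with $\eta=1/\kappa$. For $A(t)=r[t]_+$
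we have $A\otimes\lambda_r=A$, so the event in that claim is $\{W(t)>x\}$. It
remains to prove the lower bound, and we may assume $\eps_{net}(x)>0$.

The function $\eps_{net}$ is convex and tends to zero, so it has a supporting
line at $x$ with slope $-\mu<0$. Define
\[
b_h=\inf_{z\ge0}\{z+\kappa_h\eps_h(z)/\mu\},\qquad X=b_1+\dots+b_H.
\]
Then
\begin{equation}
\eps_h(z)\ge\frac{\mu}{\kappa_h}[b_h-z]_+,\qquad
X=\inf_{y\ge0}\Big\{y+\frac{\eps_{net}(y)}\mu\Big\}
 =x+\frac{\eps_{net}(x)}\mu .
\label{eq:tangent}
\end{equation}
Put $\Pi=\kappa/\mu$ and $\ell=\kappa(X-x)=\Pi\,\eps_{net}(x)$. Let
$e_h=b_1+\dots+b_h$ for $0\le h<H$, and let $e_H=x+\ell$. With $\phi$ uniform on
$[0,\Pi)$, define the nodes by
\begin{gather*}
w_h(t)=(\phi+e_h-t)\bmod\Pi\ \in[0,\Pi),\qquad
L_h(t)=\Big[b_h-\frac{\kappa_h}\kappa w_h(t)\Big]_+,\\
D_h(t)=A_h\otimes\lambda_R(t-L_h(t)).
\end{gather*}
The function $L_h$ rises with slope at most $1$ and jumps only downwards. Hence
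$D_h$ is non-decreasing, and clearly $D_h\le A_h$. The sets $\{t:L_h(t)>z\}$ are
jointly stationary violation sets for the latencies $z$. Since $w_h(t)$ is
uniform, (\ref{eq:tangent}) gives
\[
P\{L_h(t)>z\}\le\frac{\kappa\,[b_h-z]_+}{\kappa_h\Pi}\le\eps_h(z).
\]
The network is therefore admissible.

Let $\tau\ge0$ belong to $\phi+\Pi\Z$. For $1\le h<H$ we have
$L_h(\tau+e_h)=b_h$, so $D_h(\tau+e_h)\le D_{h-1}(\tau+e_{h-1})$. Thus
$A_H(\tau+e_{H-1})\le r\tau$. For $t=\tau+x+j$ with $0\le j\le\ell$, we have
$w_H(t)\le\ell-j$, and hence
\[
L_H(t)\ge b_H-(\ell-j)/\kappa=x-e_{H-1}+j/\kappa .
\]
It follows that
\[
D(t)\le r\tau+R\,[t-L_H(t)-\tau-e_{H-1}]_+\le r\tau+Rj(1-1/\kappa)=r(t-x).
\]
For fixed $t\ge x+\ell$, such a $\tau$ exists with probability
$\min\{1,\ell/\Pi\}$. Therefore $P\{W(t)\ge x\}\ge\min\{1,\eps_{net}(x)\}$.
Finally, apply this construction at $x'>x$ and let $x'\downarrow x$. The convex
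function $\eps_{net}$ is continuous at $x$, which completes the proof.
\end{prf}

Without stationarity, a bound at each fixed time is still available if the
latency allowance grows slowly with the distance into the past. Growing
allowances go back to \cite{cbl}; here we combine them with the stopped clock.

\begin{theorem}\label{th:nonstat}
Let $\T=\R$, and let each node offer $(\lambda_R,z,\eps(z))$ for every $z>0$,
where $\eps$ is non-increasing. Let $y,a>0$, $0<\eta<1$, $r=(1-\eta)R$ and
$x=H(y+a)/(1-\eta)$. Then for every $t$,
\[
P\{D(t)<A\otimes\lambda_r(t-x)\}
\le\frac{2H}\eta\int_0^\infty\frac{\eps(y+w)}{a+w}\,dw .
\]
\end{theorem}
\begin{prf}
Fix $t$. Put $c=\eta/2$ and $z(u)=y+c(t-u)/H$. Let $U$ be the set of $u\le t$
with $D_h(u)<A_h\otimes\lambda_R(u-z(u))$ for some $h$, and let
\[
J=\int_U\frac{du}{Ha+c(t-u)} .
\]
We have $P\{u\in U\}\le H\eps(z(u))$. Substituting $w=c(t-u)/H$ shows that
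$E[J]$ is at most the claimed bound. By Markov's inequality, it suffices to
prove $D(t)\ge A\otimes\lambda_r(t-x)$ when $J\le1$. In that case
$|U\cap(s,t]|\le Ha+c(t-s)$ for every $s\le t$, and so
\begin{equation}
g_U(s,t)-Hz(s)\ge(1-\eta)(t-s-x).
\label{eq:budget}
\end{equation}
Given $h$, $u\le t$ and $\xi>0$, choose $u'\le u$ outside $U$ with
$g_U(u',u)\le\xi$. This is possible because $U\subset(0,t]$. Next choose
$s\le u'-z(u')$ with $D_h(u')\ge A_h(s)+R(u'-z(u')-s)-\xi$. Since
$z(u')\le z(s)$ and $u'-s\ge g_U(s,u)-\xi$, we obtain
\[
D_h(u)\ge A_h(s)+R\,[g_U(s,u)-z(s)]_+-(R+1)\xi .
\]
Apply this at nodes $H,\dots,1$, starting from $u=t$. As $z$ is decreasing, we
reach a time $s\le t$ with
\[
D(t)\ge A(s)+R\,[g_U(s,t)-Hz(s)]_+-H(R+1)\xi .
\]
By (\ref{eq:budget}), the first two terms add up to at least
$A(s)+r[t-x-s]_+\ge A\otimes\lambda_r(t-x)$. Let $\xi\to0$.
\end{prf}

Performance bounds follow in the standard way \cite{boudec,cbl}. On a sample
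path with $D(t)\ge A\otimes\lambda_r(t-x)$, the definition of the convolution
gives
\begin{gather}
B(t)\le\sup_{n\ge0}\{A(t-x-n,t)-rn\},\label{eq:B}\\
W(t)\le x+d\quad\text{if}\quad
\sup_{n\ge0}\{A(u-n,u)-rn\}\le rd,\quad u=t-x-d.\label{eq:W}
\end{gather}
Indeed, the condition in (\ref{eq:W}) implies $A(s)+r(t-x-s)\ge A(u)$ for all
$s\le t-x$.

\section{Scaling of End-to-End Performance Bounds}
\label{sec:scale}

In this section we determine how the best possible bounds grow with $H$. For a
class of $H$-node networks and $0<\eps<1$, let $d^*(H,\eps)$ be the infimum of
the numbers $d$ such that $P\{W(t)>d\}\le\eps$ for every network in the class
and every $t$. Define $b^*(H,\eps)$ in the same way for the backlog.

We begin with the network of \cite{cbl,ak}, with $\T=\Z$. Each node is a
work-conserving link of capacity $C$, empty at time $0$, that the through flow
shares with a cross flow $A_{c,h}$. The scheduling between the two flows is
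arbitrary. The flows are $(\sigma(\theta),\rho(\theta))$-constrained
\cite{chang}: for $s\le t$,
\begin{equation}
E\,e^{\theta_0A(s,t)}\le e^{\theta_0(\sigma_0+\rho(t-s))},\qquad
E\,e^{\theta A_{c,h}(s,t)}\le e^{\theta(\sigma_c+\rho_c(t-s))}.
\label{eq:mgf}
\end{equation}
The parameters $\theta_0,\theta,\rho,\rho_c>0$ and $\sigma_0,\sigma_c\ge0$ are
fixed, and $\rho+\rho_c<C$. Stationary cross traffic is defined on all of $\Z$,
and the links receive its increments after time $0$. Put
$\gamma=\theta(C-\rho_c)$.

\begin{theorem}\label{th:exp}
Consider the networks that satisfy (\ref{eq:mgf}) and whose cross flows have
jointly stationary increments.
\begin{enumerate}
\item[(i)] Choose $\rho<r<R<C-\rho_c$, let $\kappa=R/(R-r)$, and put
\begin{align*}
x&=\left\lceil\frac1\gamma\left[\theta\sigma_c+
\log\frac{2\kappa H}{\eps\,(e^{\theta(C-\rho_c-R)}-1)}\right]_+\right\rceil,\\
b&=\sigma_0+\frac1{\theta_0}\log\frac2{\eps\,(1-e^{-\theta_0(r-\rho)})}.
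\end{align*}
Then $P\{W(t)>Hx+\lceil b/r\rceil\}\le\eps$ and $P\{B(t)>\rho Hx+b\}\le\eps$ for
all $t$.
\item[(ii)] Uniformly in $H\ge1$ and $0<\eps<1$,
\begin{align*}
d^*(H,\eps)&=\frac H\gamma\log\frac H\eps+{\cal O}\Big(H+\log\frac1\eps\Big),\\
b^*(H,\eps)&=\frac{\rho H}\gamma\log\frac H\eps
 +{\cal O}\Big(H+\log\frac1\eps\Big).
\end{align*}
\item[(iii)] If stationarity is dropped, then for fixed $\eps$ and $H\to\infty$
the formulas in (ii) hold with error ${\cal O}(H\log\log H)$.
\end{enumerate}
\end{theorem}
\begin{prf}
(i) As in \cite{glb}, we express the burstiness of the cross flow as a latency.
Let $V_h$ be the set of $t$ such that $A_{c,h}(t-x-j,t)>C(x+j)-Rj$ for some
$j\ge1$. Chernoff's bound gives
\begin{equation}
P\{t\in V_h\}\le\sum_{j\ge1}e^{\theta\sigma_c-\gamma x-\theta(C-\rho_c-R)j}
=\frac{e^{\theta\sigma_c-\gamma x}}{e^{\theta(C-\rho_c-R)}-1}.
\label{eq:node}
\end{equation}
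For $t\ge0$, let $s\in[0,t]$ be the last time at which link $h$ is empty. Work
conservation gives
\[
D_h(t)\ge A_h(s)+[C(t-s)-A_{c,h}(s,t)]_+ .
\]
For $t\notin V_h$, the right side is at least
$A_h(s)+R[t-x-s]_+\ge A_h\otimes\lambda_R(t-x)$. So far the argument is valid
for any integer $x\ge0$. For the stated $x$, the bound (\ref{eq:node}) is at
most $\eps/(2\kappa H)$. By Theorem~\ref{th:net} with $\eta=1/\kappa$, we have
$D(t)\ge A\otimes\lambda_r(t-Hx)$ except with probability $\eps/2$.

For every $u$ and $k\ge0$, Chernoff's bound also gives
\[
P\Big\{\sup_{n\ge0}\{A(u-k-n,u)-rn\}>\rho k+b\Big\}
\le\frac{e^{\theta_0(\sigma_0-b)}}{1-e^{-\theta_0(r-\rho)}}=\frac\eps2 .
\]
Use this with $k=0$ in (\ref{eq:W}) and with $k=Hx$ in (\ref{eq:B}).

(ii) The upper bounds follow from (i). For the lower bounds, put
\begin{gather*}
\nu=\min\{\gamma,\theta\rho_c\},\qquad
K_0=\sup_{j\ge0}\Big(j+1+\frac2{e^{\theta C}-1}\Big)e^{-\nu j},\\
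K=\max\Big\{1,\frac{K_0}{1-e^{-\theta\rho_c}},\frac{3C}{\gamma\rho_c}\Big\},
\qquad m=\Big\lfloor\frac1\gamma\log\frac H{3K\eps}\Big\rfloor .
\end{gather*}
It suffices to show $d^*\ge H(m-1)$ and $b^*\ge\rho H(m-1)$, and we may assume
$m\ge1$. The period $\Pi=\lceil Ke^{\gamma m}\rceil$ satisfies
$\Pi\ge3Cm/\rho_c>3m$ and $H/\Pi\ge3\eps/2$. Let $\phi$ be uniform modulo $\Pi$.
For each $\tau\in\phi+\Pi\Z$, cross flow $h$ sends $C$ units in every slot of
$(\tau+(h-1)m,\tau+hm]$, and it sends nothing in other slots. Give the cross
flows priority, and let $A(t)=\rho[t]_+$.

We verify (\ref{eq:mgf}), even with $\sigma_c=0$. Let $N$ be the number of
active slots of one cross flow in a window of length $n\ge1$. If $n\ge\Pi/2$,
then
\[
CN\le Cm(n/\Pi+1)\le3Cmn/\Pi\le\rho_cn .
\]
If $n<\Pi/2$, the window meets at most one active period. Then $N=\min\{n,m\}$
for $|n-m|+1$ phases, and each smaller positive value occurs for two phases.
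Moreover $\theta C\min\{n,m\}\le\theta\rho_cn+\gamma m-\nu|n-m|$. Hence
\begin{align*}
E\,e^{\theta CN}
&\le1+\frac1\Pi\Big(|n-m|+1+\frac2{e^{\theta C}-1}\Big)e^{\theta C\min\{n,m\}}\\
&\le1+\frac{K_0}Ke^{\theta\rho_cn}
\le1+(1-e^{-\theta\rho_c})e^{\theta\rho_cn}\le e^{\theta\rho_cn}.
\end{align*}

A link serves no through traffic during its active periods. For $\tau\ge0$ in
$\phi+\Pi\Z$, this gives $D_h(\tau+hm)\le D_{h-1}(\tau+(h-1)m)$, and so
$D(\tau+Hm)\le\rho\tau$. Fix $t\ge Hm$. With probability $\min\{1,H/\Pi\}>\eps$,
some such $\tau$ satisfies $H(m-1)<t-\tau\le Hm$. Then $D(t)\le\rho\tau$, so
that $W(t)>H(m-1)$ and $B(t)>\rho H(m-1)$.

(iii) The lower bounds persist in the larger class. For the upper bounds, extend
all processes to real times by $F(u)=F(\lfloor u\rfloor)$. The convolutions in
the two time models satisfy, for integers $k$,
\[
F\otimes_{\Z}\lambda_R(k-1)\le F\otimes_{\R}\lambda_R(k)
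\le F\otimes_{\Z}\lambda_R(k).
\]
Passing between the models thus changes a latency by at most two slots. By
(\ref{eq:node}), Theorem~\ref{th:nonstat} applies with the error function
$K'e^{-\gamma z}$, for a constant $K'$. Take $a=1$ and $\eta=1/\log H$, with $H$
so large that $(1-\eta)R\ge r$, and take
$y=\gamma^{-1}\log(4K'H/(\gamma\eta\eps))$. The violation probability is at most
$\eps/2$, and the latency is $\gamma^{-1}H\log H+{\cal O}(H\log\log H)$.
Conclude as in (i).
\end{prf}

The coefficients of $H\log H$ stated in \cite{ak}, where $\theta_0=\theta$, are
$2/(\theta(C+\rho-\rho_c))$ for the delay and $1/\theta$ for the backlog. Since
$\rho<C-\rho_c$, the exact values $1/\gamma$ and $\rho/\gamma$ are strictly
smaller. The closed-form bounds of \cite[Theorem~2]{glb} have a prefactor of
order at least $H^3$. For a low-priority flow they give at best $3/\gamma$ and
$3\rho/\gamma$. Choosing the slack rates there separately would replace $3$ by
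$2$; the remaining factor comes from the $H^2$ in (\ref{eq:glb}).

A given traffic source satisfies (\ref{eq:mgf}) for many values of $\theta$. We
now show that optimizing over $\theta$ gives the exact answer for that source.
Let $A_c$ have stationary increments and natural filtration $({\cal F}_s)$.
Assume that there are a differentiable function $\Lambda$ on $(0,\infty)$ and
finite constants $c(\theta)$ such that, almost surely,
\begin{equation}
\big|\log E[e^{\theta A_c(s,s+n)}\mid{\cal F}_s]-n\Lambda(\theta)\big|
\le c(\theta)\qquad(n\ge0,\ \theta>0).
\label{eq:markov}
\end{equation}
Let the through flow have stationary increments after time $0$, with
$A(n)/n\to\rho>0$ in probability. Assume that for each rate $\rho'>\rho$ it
satisfies the first constraint in (\ref{eq:mgf}), for some $\theta_0$ and
$\sigma_0$. By the Perron--Frobenius theorem, these assumptions hold for sources
whose rate is a function of a stationary, irreducible, finite Markov chain and
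has positive mean.

\begin{theorem}\label{th:law}
Under these assumptions, suppose that $\Lambda(\theta)/\theta$ takes values both
below and above $C-\rho$, and let
\[
\gamma^*=\sup\{\theta C-\Lambda(\theta):\ \theta>0,\
\Lambda(\theta)<\theta(C-\rho)\}.
\]
Consider all joint laws in which the through flow has the given law and each
cross flow has the law of $A_c$, and all work-conserving schedulers. For fixed
$\eps$ and $H\to\infty$,
\[
d^*(H,\eps)\sim\frac{H\log H}{\gamma^*},\qquad
b^*(H,\eps)\sim\frac{\rho H\log H}{\gamma^*}.
\]
\end{theorem}
The lower bound uses the long bursts of the Erd\H{o}s--R\'enyi law \cite{er},
which we obtain by the usual exponential change of measure \cite{dz}.
\medskip
\begin{prf}
For the upper bounds, apply Theorem~\ref{th:exp}(iii) with
$\rho_c=\Lambda(\theta)/\theta<C-\rho$ and through rate $\rho'\downarrow\rho$,
and optimize over $\theta$.

For the lower bounds, (\ref{eq:markov}) implies that $\Lambda$ is convex and
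that $\Lambda(\theta)/\theta$ is non-negative and non-decreasing. The constraint
on $\theta$ therefore defines an interval $(0,\theta_1)$, with
$\Lambda(\theta_1)=\theta_1(C-\rho)$. The value $\gamma^*$ is attained at some
$\theta^*\in(0,\theta_1]$. Put $a=\Lambda'(\theta^*)$. If $\theta^*<\theta_1$,
then $a=C$. Otherwise $\gamma^*=\theta^*\rho$ and $C-\rho<a\le C$. In both cases
\begin{equation}
\Delta:=a-C+\rho\in(0,\rho],\qquad
I:=\theta^*a-\Lambda(\theta^*)=\gamma^*\Delta/\rho .
\label{eq:I}
\end{equation}

Fix $0<\xi<\min\{1,\Delta\}$, and put $a'=a-\xi$ and $I'=I+2\theta^*\xi$. Tilt
the conditional law of $Y=A_c(s,s+n)$ given ${\cal F}_s$ by $e^{\theta^*Y}$. For
small $|u|$, the tilted mean of $e^{uY}$ is at most
\[
\exp\{c(\theta^*)+c(\theta^*+u)+n(\Lambda(\theta^*+u)-\Lambda(\theta^*))\}.
\]
By Chernoff's bound, the tilted probability of $|Y-an|\le\xi n$ tends to one,
uniformly in the past. We can therefore fix $n$ such that, almost surely,
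\[
P\{Y\ge a'n\mid{\cal F}_s\}\ge\tfrac12e^{-c(\theta^*)-n(I+\theta^*\xi)}
\ge e^{-nI'} .
\]
Let $\ell=n\lfloor(1-\xi)\log H/(nI')\rfloor$. Call $(\tau,\tau+\ell]$ a
\emph{run} if each of its $\ell/n$ consecutive blocks of length $n$ carries at
least $a'n$ units of $A_c$. Given ${\cal F}_\tau$, this has probability at least
$H^{\xi-1}$. Hence a run starts at some multiple $\tau$ of $\ell$ in $[0,H]$
with probability at least $1-(1-H^{\xi-1})^{H/\ell}$, which tends to one.

Let cross flow $h$ be $A_c$ delayed by $(h-1)\ell$ slots, and give it priority.
If a run starts at $\tau$, the cross traffic sent by link $h$ in
$(\tau+(h-1)\ell,\tau+h\ell]$ is at least
\[
\min_{0\le j\le\ell}\{A_c(\tau,\tau+j)+C(\ell-j)\}\ge a'(\ell-n).
\]
Here we used $A_c(\tau,\tau+j)\ge a'(j-n)$ and $a'\le C$. The through flow
receives at most $q=(C-a')\ell+a'n$ in that interval. Thus
$D_h(\tau+h\ell)\le D_{h-1}(\tau+(h-1)\ell)+q$, and at $t=H\ell$,
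\[
D(t)\le D(\tau+H\ell)\le A(H)+Hq .
\]
Now $H=o(t)$ and $Hq=(C-a'+o(1))t$. The law of large numbers for $A$ gives
\[
B(t)\ge(\Delta-\xi-o(1))\,t,\qquad W(t)\ge(\Delta-\xi-o(1))\,t/\rho,
\]
with probability tending to one. Since $t\sim(1-\xi)H\log H/I'$, the result
follows from (\ref{eq:I}) as $\xi\to0$.
\end{prf}

In particular, the leading term depends on the through flow only through its
mean rate. We turn finally to power-law tails.

\begin{theorem}\label{th:heavy}
Let $\T=\R$, $K,\beta>0$ and $0<r<R$. Consider all networks, stationary or not,
such that for every $z>0$ each node offers $(\lambda_R,z,Kz^{-\beta})$ and
\[
P\Big\{\sup_{n\ge0}\{A(u-n,u)-rn\}>rz\Big\}\le Kz^{-\beta}
\qquad\text{for all }u.
\]
There is a constant $c$, depending only on $\beta$ and $r/R$, such that
\[
P\{W(t)>d\}\le cKH^{1+\beta}d^{-\beta}\qquad\text{for all $t$ and $d>0$}.
\]
For fixed $\eps$ and $H\to\infty$, we have $d^*(H,\eps)=\Theta(H^{1+1/\beta})$.
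\end{theorem}
\begin{prf}
Apply Theorem~\ref{th:nonstat} with $\eta=1-r/R$ and $y=a=(1-\eta)d/(4H)$, so
that $x=d/2$. Together with (\ref{eq:W}) this gives
\[
P\{W(t)>d\}\le\frac{2HK}{\eta\beta}\Big(\frac{4H}{(1-\eta)d}\Big)^\beta
+K\Big(\frac2d\Big)^\beta ,
\]
which proves the upper bounds. For the lower bound, use Theorem~\ref{th:exact}
with $\eps_h(z)=K(1+z)^{-\beta}$. Convexity and $\kappa_h\ge1$ give
$\eps_{net}(d)\ge KH(1+d/H)^{-\beta}$. This exceeds $\eps$ whenever
$d<H((KH/\eps)^{1/\beta}-1)$.
\end{prf}

The node model here is the heavy-tailed service curve of \cite{lbc}, where
Pareto traffic with tail index $\alpha\in(1,2)$ leads to $\beta=\alpha-1$.
Theorem~\ref{th:heavy} gives the order $H^{\alpha/(\alpha-1)}$. This matches the
lower bound of \cite{lbc}, and is smaller than the upper bound there by the
factor $(H\log H)^{1/(\alpha-1)}$.

\section{Numerical Example}
\label{sec:num}

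We evaluate Theorem~\ref{th:law} for the bursty Markov on-off sources used in
\cite{cbl,ak}. The units are ms and kbit, and $C=100$. A source has peak rate
$1.5$, mean on time $10$ and mean off time $90$, so its mean rate is $0.15$. The
through flow consists of $N$ independent sources and each cross flow of $M$. The
dependence between these aggregates is arbitrary. The effective bandwidth
$\alpha\in(0.15,1.5)$ of one source corresponds to
\[
\theta(\alpha)=\frac{\alpha-0.15}{9\alpha(1.5-\alpha)} .
\]
Hence $\rho=0.15N$, and $\gamma^*$ is the maximum of
$\theta(\alpha)(100-M\alpha)$ subject to $M\alpha\le100-\rho$.
Table~\ref{tab} compares the exact coefficients with those stated in \cite{ak},
optimized over their range $(N+M)\alpha<100$. The table concerns the leading
term only. On short paths, the lower-order terms in Theorem~\ref{th:exp}(i) also
matter.

\begin{table}[ht]
\centering
\begin{tabular}{cc|cc|cc}
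\hline
 & & \multicolumn{2}{c|}{Delay (ms)} & \multicolumn{2}{c}{Backlog (kbit)}\\
$N$ & $M$ & exact & stated in \cite{ak} & exact & stated in \cite{ak}\\
\hline
134 & 333 & 1.35 & 1.35 & 27.1 & 38.6\\
200 & 200 & 0.54 & 0.56 & 16.1 & 28.1\\
300 & 300 & 1.45 & 2.40 & 65.2 & 120.0\\
400 & 200 & 0.78 & 1.80 & 46.8 & 120.0\\
\hline
\end{tabular}
\caption{Coefficients of $H\log H$, rounded. The closed-form bounds of
\cite{glb} give at least three times the exact values.}
\label{tab}
\end{table}

\section{Conclusion}
\label{sec:concl}

Service guarantees with jointly stationary violation times can be concatenated
with one slowdown for the entire path, whatever the dependence between the
nodes. The resulting error function is the exact worst case for continuous-time
latency-rate nodes with a common rate and convex, vanishing error functions. We
do not claim exactness for unequal rates or non-convex error functions. On
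homogeneous paths, the method gives the exact coefficient of $H\log H$ for
$(\sigma(\theta),\rho(\theta))$-constrained and Markov traffic, and the exact
order $H^{1+1/\beta}$ for power-law tails.

\end{document}
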